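# When Is Diminishing Exploration Alias-Free? An Arithmetic Dichotomy for Piecewise-Stationary Restless Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Diminishing exploration (Li, Lin, Hsieh and Huang, 2026) monitors $K$ restless arms at deterministic times, generated by a rounded recursion with a parameter $\alpha$. Restless arms move between these times, so the schedule may resonate with them. We show that it samples every stationary ergodic arm without asymptotic bias **if and only if $\alpha^2$ is irrational**.

If $\alpha^2$ is rational, the mean of a fixed cyclic arm can jump from $0$ to nearly $1$ without altering any forced observation. If $\alpha^2$ is irrational, exploration and detection delay together take $\tilde O(\sqrt{MT})$ rounds over $M$ segments and horizon $T$. The bound depends on a hitting time, polynomially for almost every $\alpha$, and needs neither a mixing time nor aperiodicity. The proof combines an equidistribution estimate whose exponent is uniform in the modulus with a Hoeffding inequality for Markov chains sampled along arbitrary deterministic schedules.

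## 1 INTRODUCTION

A learner in a changing environment must revisit arms that it believes to be poor. For piecewise-stationary restless multi-armed bandits (PS-RMABs), Li et al. (2026) propose to visit all arms at the times

$$u_{j+1}=\Big\lceil u_j+\frac K\alpha\sqrt{u_j}+\frac{K^2}{4\alpha^2}\Big\rceil \tag{1}$$

after each alarm. The gaps grow, so the number of changes need not be known. Their stated guarantee is $\tilde O(\sqrt{LMKT})$, where $L$ bounds the mixing times of the arms.

For a periodic or nearly periodic arm, such as a channel with a duty cycle, $L$ is infinite or enormous. Such arms are standard in the stationary theory: Ortner et al. (2012) allow them and build their lower bound from deterministic cycles. The mean of a cycle is easy to estimate from consecutive pulls, but a sparse schedule may visit only some of its phases. This raises a question about (1) itself. *For which $\alpha$ do its samples reveal the true mean of every arm?*

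Our contributions are as follows.

**An exact criterion.** The schedule is alias-free precisely when $\alpha^2$ is irrational (Theorem 4.1). Rounding errors accumulate in (1), and the unrounded recursion can give the opposite answer (Section 5).

**Equidistribution with a uniform exponent.** For irrational $\alpha^2$, we bound the discrepancy of every window of (1) modulo every integer, with absolute constants (Theorem 4.4).

**Concentration along any schedule.** For chains with hitting time at most $D$, imbalance modulo the integers $p\le 2D$ is the only obstruction to a Hoeffding inequality (Theorem 4.5).

**Detection without mixing.** We obtain a $\tilde O(\sqrt{KMT})$ bound on exploration plus delay that remains valid when $L=\infty$. For an explore-then-commit solver, the excess regret is $O(\sqrt{MT}\log T)$ or $\Omega(T)$ according to whether $\alpha^2$ is irrational or rational (Corollaries 4.6 and 4.3).

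### 1.1 Related Work

**Piecewise-Stationary Bandits.** Forced exploration is combined with change detection by Cao et al. (2019), Besson et al. (2022) and Huang et al. (2025). Their rewards are independent over time, so aliasing does not arise. The closest work is Li et al. (2026), from which we take the schedule, the framework and the notion of excess regret. Our detector is the window test of Cao et al.

**Concentration for Markov Chains.** The inequality of Chung et al. (2012) requires a finite mixing time. Moulos (2020) covers periodic chains through hitting times, for consecutive samples. Theorem 4.5 extends hitting-time concentration to arbitrary deterministic schedules, with a larger polynomial factor. Its key step is a uniform form of the bounded variation of renewal sequences, which goes back to Erdős, Feller and Pollard (1949). Random sampling is a classical remedy for aliasing (Shapiro and Silverman, 1960). Our question is whether (1) needs a remedy.

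**Equidistribution.** Ergodic averages along rounded smooth functions are treated by Boshernitzan et al. (2005), but there the rounding is done once. The related recursion $a\mapsto a+\lfloor\sqrt a\rfloor$ is solved in an exercise of Graham, Knuth and Patashnik (1994).

Our exponential sums are related to linear flows on Heisenberg square-tiled surfaces (Herrlich, 2006). For each fixed surface, general theory gives equidistribution (Veech, 1989) and a power saving in almost every direction (Athreya and Forni, 2008). We need one exponent for all moduli. We obtain it by combining continued-fraction renormalization with the dimension argument familiar from quasirandom groups (Gowers, 2008). Irrational frequencies are handled by a standard type of cocycle argument (Furstenberg, 1961; Iwanik, Lemańczyk and Mauduit, 1999).

## 2 PROBLEM FORMULATION

There are $K\ge2$ arms and change points $0=\nu_0<\dots<\nu_M=T$. Segment $i$ is $(\nu_{i-1},\nu_i]$ and has length $s_i$. Within a segment, each arm is a finite Markov chain $(X_t)$ whose evolution does not depend on the learner's actions. Given the trajectories, the rewards $Y_t\in[0,1]$ are independent, with laws determined by the arm, segment and current state. The learner sees the state and reward of the pulled arm.

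A chain has **radius at most $D$** if some state $o$ satisfies

$$\max_s\mathbb E_sH\le D,\qquad H=\min\{t\ge1:X_t=o\}.$$

Such a chain has a unique stationary law, and its **arm mean** $\bar\mu$ is the expected reward under that law. Every finite irreducible chain has finite radius. A deterministic $p$-cycle has radius $p$ and never mixes when $p\geq2$.

**Assumption 2.1.** Every chain has radius at most $D$. At each change point some arm mean moves by at least $\delta\in(0,1]$. The learner knows $D$ and $\delta$, but not $M$.

For a base solver $\mathcal B$, the *segment oracle* runs $\mathcal B$ without forced pulls and restarts it at the true change points. The *excess regret* $\mathcal R_{\rm excess}(T)$ is the oracle's expected total reward minus the learner's.

## 3 THE FRAMEWORK: DIMINISHING EXPLORATION

### 3.1 The Schedule

Put $c=K/(2\alpha)$ and $\beta=2c^2$, so that $\beta$ is irrational exactly when $\alpha^2$ is. For a positive integer $u_1$, recursion (1) becomes

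$$u_{j+1}=\big\lceil(\sqrt{u_j}+c)^2\big\rceil=u_j+\lceil x_j\rceil,\qquad x_j=\sqrt{2\beta u_j}+\beta/2 .$$

A *run* is a finite set of consecutive indices. For any increasing integer sequence $(t_j)$, define

$$\Delta_p(\ell)=\sup_{J,\,a}\Big|\#\{j\in J:t_j\equiv a \bmod p\}-\frac{|J|}p\Big|,$$

where $J$ ranges over runs of length at most $\ell$. Translating the sequence does not change $\Delta_p$. Unless stated otherwise, the sequence is $(u_j)$.

### 3.2 Main Algorithm

In statements about bandits we take $u_1=1$, the value that Li et al. use after an alarm. We also assume $2c+c^2>K$, so that exploration sessions do not overlap. This holds if $\alpha\le1$ or $\beta\ge2K$.

**Algorithm 1.** Let $\tau$ be the last reset time, initially $0$. In round $t$:

1. If $t=\tau+u_j+k-1$ for some $j\ge1$ and $1\le k\le K$, pull arm $k$. We call this pull a *probe*. Otherwise follow $\mathcal B$.
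2. After a probe of an arm with at least $2w$ probes since $\tau$, compare the average reward of its last $w$ probes with that of the preceding $w$.
3. If they differ by more than $\delta/2$, raise an alarm, set $\tau=t$, and restart $\mathcal B$.

Li et al. also feed the solver's pulls to the test. We leave them out, because adaptively timed samples of a restless arm can be biased (Grünewälder and Khaleghi, 2019).

Our detection guarantees hold for every $\mathcal B$. For excess regret we use an explore-then-commit solver $\mathcal B_n$. Whenever it has the turn in rounds $(k-1)n+1,\dots,kn$ after a reset, it selects arm $k$. After $Kn$ rounds it commits to the arm from which it collected the most reward, breaking ties toward the lowest index. We make no excess-regret claim for arbitrary solvers, whose reward on periodic arms can depend on the phase at which they restart.

## 4 REGRET ANALYSIS

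We begin with the answer to our question. Full proofs are in Appendix A.

**Theorem 4.1 (Dichotomy).** For every $\beta>0$ and every positive integer $u_1$, the following are equivalent.

1. $\beta$ is irrational.
2. For every $p$, $\Delta_p(\ell)=o(\ell)$ as $\ell\to\infty$.
3. For every stationary ergodic process $(Y_t)$ in $[0,1]$,
$$\lim_{\ell\to\infty}\ \sup_{J\text{ a run},\,|J|=\ell}\ \mathbb E\Big|\frac1\ell\sum_{j\in J}Y_{u_j}-\mathbb EY_1\Big|^2=0 .$$

The next two subsections make the two cases quantitative.

### 4.1 Rational Case

**Theorem 4.2 (Aliasing).** Let $\beta$ be rational and $\varepsilon\in(0,1)$. There are arbitrarily large $p$ such that, for all sufficiently large $T$, the terms $u_j\in[\varepsilon T,T]$ occupy at most $\varepsilon p$ residue classes modulo $p$.

The modulus does not depend on $T$, so one chain suffices for all large horizons.

**Corollary 4.3 (Invisible changes).** Let $\beta$ be rational and $0<\varepsilon\le1/8$. There is a $p$ such that, for all large $T$, there are two instances $\mathcal I_0,\mathcal I_1$ with the following properties. All their arms are deterministic $p$-cycles. The instance $\mathcal I_0$ is stationary. In $\mathcal I_1$, one arm mean jumps from $0$ to at least $1-\varepsilon$ at time $\lfloor T/2\rfloor$.

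(a) For every detector that uses the states and rewards of probes only, the first alarm time has the same law in both instances.

(b) Take $\mathcal B_n$ with $3p\le n\le T/(4K)$. Take any detector, with access to all observations, that stays silent on $\mathcal I_0$ with probability at least $1/2$. Then on $\mathcal I_1$,
$$\mathcal R_{\rm excess}(T)\ge T/16-2Kn-p .$$

**Proof Outline.** Between $\varepsilon T$ and $T$, the schedule lies on a bounded number of quadratic polynomials. Each misses about half the residues modulo all but finitely many primes. A product of enough primes leaves most phases unvisited, and we place the change on those phases.

### 4.2 Irrational Case

Write $\beta=[a_0;a_1,a_2,\dots]$, and let $q_m$ be the denominator of its $m$-th convergent.

**Theorem 4.4 (Uniform equidistribution).** If $\beta$ is irrational, then for all positive integers $u_1,p,m,\ell$,
$$\Delta_p(\ell)\le 3q_m^2+3p\,2^{-m/208}\,\ell .$$

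The next result converts discrepancy into concentration, for any schedule.

**Theorem 4.5 (Hoeffding bound along a schedule).** There is an absolute constant $C_0\ge1$ with the following property. Consider an arm of radius at most $D$, with any initial law, and deterministic times $t_1<t_2<\cdots$ whose discrepancies satisfy
$$C_0D^{13}\Big(1+\max_{p\le2D}\Delta_p(\ell)\Big)\le\frac{\varepsilon\ell}2. \tag{2}$$
Then for every positive multiple $w$ of $\ell$ and every run $J$ of length $w$,
$$\mathbb P\Big(\Big|\frac1w\sum_{j\in J}Y_{t_j}-\bar\mu\Big|\ge\varepsilon\Big)\le2\exp\Big(-\frac{\varepsilon^2w}{2\ell}\Big).$$

A discrepancy condition is necessary. On a $p$-cycle that pays $1$ in one state and $0$ elsewhere, the worst error of a sum over a run of length at most $\ell$ is exactly $\Delta_p(\ell)$.

We now choose

$$m=\Big\lceil208\log_2\frac{96C_0D^{14}}\delta\Big\rceil,\quad \ell=\Big\lceil\frac{64C_0D^{13}q_m^2}{\delta}\Big\rceil,\quad w=\ell\Big\lceil\frac{32\ln(4KT^3)}{\delta^2}\Big\rceil. \tag{3}$$

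As in Li et al., a segment must outlast the detection delay caused by the preceding one. With $\lambda=c+1$, we require

$$s_1\ge8w^2\lambda^2,\qquad s_{i+1}\ge12w\lambda\sqrt{s_i}\quad(1\le i<M). \tag{4}$$

**Corollary 4.6 (Detection without mixing).** Let $\beta$ be irrational. Suppose that Assumption 2.1 and (4) hold, with $w$ given by (3).

(a) For every base solver, the following holds with probability at least $1-1/T$. Algorithm 1 raises exactly $M-1$ alarms, at times satisfying $\nu_i<\tau_i\le\nu_i+6w\lambda\sqrt{s_i}$. The number of probes plus the total delay is at most
$$\Gamma:=KM+(2\alpha+6w\lambda)\sqrt{MT}.$$

(b) Suppose also that in each segment the best arm mean exceeds the others by at least $\delta$. Let $n$ be the least positive multiple of $w$ with $K+2\alpha\sqrt{Kn}\le\delta n/2$. With the solver $\mathcal B_n$,
$$\mathcal R_{\rm excess}(T)\le\Gamma+2MKn+1 .$$
For fixed $K,\alpha,D,\delta$, this is $O(\sqrt{MT}\log T)$.

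**Proof Outline.** The argument has three steps.

- On short runs, the gaps of (1) are exactly $\lceil x+i\beta\rceil$ for some $x$. Exponential sums modulo $p$ can then be expressed through two $p\times p$ unitary matrices that commute up to a root of unity.
- Continued-fraction renormalization preserves this relation. Every $O(\log p)$ steps gain a factor $p^{-1/4}$, so the gain per step does not depend on $p$. This gives Theorem 4.4.
- The bias $t\mapsto\mathbb E_sY_t-\bar\mu$ is, up to a summable error, an absolutely summable combination of delayed mean-zero patterns with one period $p\le2D$. This gives Theorem 4.5.

**The resulting rate.** If $q_m\le\Lambda^m$ for all $m$, with $\Lambda\ge2$, then (3) gives $w\le(2D/\delta)^{O(\log\Lambda)}\log(KT)$. Such a $\Lambda$ exists for every quadratic irrational and for almost every $\beta$ (Khinchin, 1964). For the explicit choice $\beta=2K+(\sqrt5-1)/2$, both $\alpha$ and $\lambda$ are $O(\sqrt K)$, and (4) implies $T\ge KM$. Hence

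$$\Gamma\le(2D/\delta)^{O(1)}\sqrt{KMT}\,\log(KT),$$

with an absolute exponent.

**Remark 4.7.** The exponents are large and have not been optimized. On rapidly mixing arms, a bound in terms of $L$ can be much better. The gain here is uniformity over chains of bounded radius, among which $L$ is unbounded even with two states.

**Remark 4.8 (Diophantine dependence is necessary).** Since the ceiling function is left-continuous, any finite initial part of the schedule at $\beta_0$ is unchanged on some interval $(\beta_0-\eta,\beta_0]$. Fix any function $f$. By Theorem 4.2, for each $N$ there is a dense open set of $\beta$ for which some $p\ge N$ admits a run longer than $f(p)$ occupying at most $p/4$ classes. By Baire's theorem, some irrational $\beta$ has such runs for infinitely many $p$. Thus no single growth rate in $D$ suffices for the window at every irrational $\beta$.

## 5 EXAMPLES

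**The choice $\alpha=1$.** The simulations of Li et al. use $\alpha=1$, which is in the rational case for every $K$. For $K=6$ we get $u_j=(3j-2)^2\equiv1\pmod3$. All probes of a $3$-cycle then see the same state. Raising the rewards of the other two states from $0$ to $1$ changes the mean by $2/3$ and changes no probe.

**Rounding changes the answer.** For $\beta=1$ and $u_1=1$, the recursion gives $u_j=j(j+1)/2$, which is never $2$ modulo $3$. Without rounding it gives $(1+(j-1)/\sqrt2)^2$. This polynomial has an irrational linear coefficient, so by Weyl's theorem its ceiling is equidistributed modulo every integer.

**Aperiodic arms.** In Corollary 4.3, let each cycle hold its state with probability $1/(KT^2)$. The arms become irreducible and aperiodic with radius at most $2p$, and the trajectories change with probability at most $1/T$. The failure therefore persists for ergodic arms of bounded radius. This does not contradict a bound in terms of $L$, because $L$ now grows with $T$.

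## 6 CONCLUSION

The parameter of diminishing exploration determines which phases of an arm are observed, as well as how often the arm is pulled. Every rational $\alpha^2$ leaves some cyclic arm almost entirely unmonitored. Every irrational $\alpha^2$ monitors all finite irreducible arms, and almost every choice does so with a window polynomial in a hitting time. The best exponent in that polynomial remains open.

## A PROOF DETAIL

We write $e(x)=e^{2\pi ix}$, and $\{x\}$ for the fractional part. The symbol $\lesssim$ hides absolute constants.

**Lemma A.1 (Drift).** For every $j\ge1$, we have $0\le x_{j+1}-x_j-\beta\le1/j$. In particular, $u_j\sim\beta j^2/2$.

*Proof.* Let $y_j=\sqrt{2\beta u_j}$ and $\epsilon_j=\lceil x_j\rceil-x_j\in[0,1)$. The recursion gives $y_{j+1}^2=(y_j+\beta)^2+2\beta\epsilon_j$. Hence
$$0\le y_{j+1}-y_j-\beta\le\frac{\beta}{y_j+\beta}.$$
The left inequality gives $y_j+\beta\ge j\beta$, which proves the first claim. Summing gives $y_j=\beta j+O(\log j)$. ∎

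### A.1 Proof of the Rational Case

*Proof of Theorem 4.2.* Write $\beta=a/b$ with positive integers $a,b$, and put $\phi_j=x_j-j\beta$. The gaps are
$$g_j:=u_{j+1}-u_j=\Big\lceil\frac{ja+\lceil b\phi_j\rceil}{b}\Big\rceil .$$
For large $T$, the indices with $u_j\in[\varepsilon T,T]$ form a run $[j_1,j_2]$ with $j_2\le2j_1/\sqrt\varepsilon$. By Lemma A.1, $\phi_j$ is nondecreasing and grows by at most $j_2/j_1\le2/\sqrt\varepsilon$ on this run. The run therefore splits into at most $N=2b/\sqrt\varepsilon+2$ subruns on which $\lceil b\phi_j\rceil$ is constant.

Within a subrun, $g_{j+b}=g_j+a$. Thus, whenever $j$ and $j+bt$ lie in it, with $t\ge0$,
$$u_{j+bt}=u_j+t\sum_{i=0}^{b-1}g_{j+i}+ab\,\frac{t(t-1)}2 .$$
So the terms in $[\varepsilon T,T]$ are values of at most $bN$ quadratics with leading coefficient $ab/2$.

Modulo an odd prime $r\nmid ab$, each quadratic takes $(r+1)/2\le2r/3$ values. Let $p$ be a product of $k$ distinct such primes. By the Chinese remainder theorem, the terms occupy at most $bN(2/3)^kp$ classes. This is at most $\varepsilon p$ once $k$ is large in terms of $b$ and $\varepsilon$. ∎

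*Proof of Corollary 4.3.* Take $p$ from Theorem 4.2, and give every arm the state $X_t=t\bmod p$. In $\mathcal I_0$, arm 1 always pays $1/2$ and the other arms pay $0$. In $\mathcal I_1$, after $\nu=\lfloor T/2\rfloor$, arm 2 pays $0$ in the states
$$\{(u_j+1)\bmod p:\ u_j\in[\varepsilon T,T]\}$$
and $1$ in all other states. Nothing else changes. The new mean of arm 2 is at least $1-\varepsilon$. Until the first alarm, all probes agree in the two instances, which proves (a).

For (b), if there is no alarm then $\mathcal B_n$ commits to arm 1 before time $\nu$. So *all* observations agree until the first alarm. On $\mathcal I_1$, with probability at least $1/2$ there is no alarm and every collected reward is at most $1/2$. The learner's expected reward is therefore at most $\nu/2+\frac34(T-\nu)$.

The oracle commits to arm 1 in the first segment. In the second it commits to arm 2, whose block pays at least $\frac78(n-p)>n/2$. Its reward is at least $\nu/2+\frac78(T-\nu)-2Kn-p$. Subtracting proves (b). ∎

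### A.2 Proof of Theorem 4.4

Set $q_{-1}=0$, $q_0=1$, $\eta_{-1}=-1$, $\eta_0=\{\beta\}$, and
$$q_{k+1}=q_{k-1}+a_{k+1}q_k,\qquad\eta_{k+1}=\eta_{k-1}+a_{k+1}\eta_k .$$
We use the following standard facts (Khinchin, 1964).

- The $\eta_k$ alternate in sign, and $|\eta_k/\eta_{k-1}|=[0;a_{k+1},a_{k+2},\dots]$.
- The $q_k$ are nondecreasing, and $q_{k+2}\ge2q_k$.
- For $0<i<q_m$, the distance from $i\beta$ to $\mathbb Z$ exceeds $1/(2q_m)$.

We first remove the drift.

**Lemma A.2 (Exact local form).** If $j\ge2q_m^2$, there is a real $x$ with $\lceil x_{j+i}\rceil=\lceil x+i\beta\rceil$ for all $0\le i<q_m$.

*Proof.* By Lemma A.1, $x_{j+i}=x_j+i\beta+d_i$ with $0\le d_i\le1/(2q_m)$. The intervals $x_j+i\beta+[0,1/(2q_m)]$, for $0\le i<q_m$, are pairwise disjoint modulo 1. At most one contains an integer, and the ceiling is constant on each of the others. If the exceptional index is $i^*$, take $x=x_j+d_{i^*}$. If there is none, take $x=x_j$. ∎

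The main estimate is the following.

**Lemma A.3 (Block estimate).** Let $\omega$ be a primitive $p$-th root of unity, with $p\ge2$. Let $x\in\mathbb R$, $g_i=\lceil x+i\beta\rceil$ and $G_h=\sum_{0\le i<h}g_i$. For all $n\ge1$ and $k\ge0$,
$$\Big|\sum_{0\le h<n}\omega^{G_h}\Big|\le2q_k+p^{3/4}\,2^{-k/104}\,n .$$

*Proof.* **Step 1: words.** Write $\langle a,b\rangle$ for the interval $(\min(a,b),\max(a,b)]$. The *level-$k$ map* acts on $I_k=\langle\eta_{k-1},\eta_k\rangle$. It adds $\eta_k$ on $\langle\eta_{k-1},0\rangle$ and adds $\eta_{k-1}$ on $\langle0,\eta_k\rangle$.

Its first-return map to $I_{k+1}\subset I_k$ is the level-$(k+1)$ map. Indeed, a point of $\langle\eta_{k+1},0\rangle$ returns after one addition of $\eta_k$. A point of $\langle0,\eta_k\rangle$ returns after one addition of $\eta_{k-1}$ followed by $a_{k+1}$ additions of $\eta_k$. The latter excursions cover $I_k\setminus I_{k+1}=\langle\eta_{k-1},\eta_{k+1}\rangle$.

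Record the level-0 moves $\eta_0$ and $\eta_{-1}$ by letters $W_0$ and $W_{-1}$, and define words
$$W_{k+1}=W_{k-1}W_k^{a_{k+1}}.$$
The word $W_k$ contains $q_k$ letters $W_0$. The description of first returns gives two facts by induction.

- Every finite level-0 itinerary is a contiguous subword of a concatenation of copies of $W_k$ and $W_{k-1}$.
- The word $W_{k+r}$, written in terms of $W_k$ and $W_{k-1}$, is an itinerary of the level-$k$ map.

**Step 2: matrices.** On the row basis $(\mathbf e_g)_{g\in\mathbb Z/p\mathbb Z}$, define unitary matrices by $\mathbf e_gU=\omega^g\mathbf e_g$ and $\mathbf e_gV=\mathbf e_{g+1}$. Then $VU=\omega UV$. Set $\rho(W_0)=UV^{a_0}$ and $\rho(W_{-1})=V$, and extend $\rho$ multiplicatively to words. For a word $W$, let $\Sigma(W)$ be the sum of $\rho(W')$ over the prefixes $W'$ that immediately precede a letter $W_0$. Then
$$\Sigma(WW'')=\Sigma(W)+\rho(W)\Sigma(W''). \tag{5}$$

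Start the level-0 map at $x-g_0\in(-1,0]$. Its successive visits to $(-1,0]$ are the points $x+i\beta-g_i$. Between two visits it reads $W_0$ if $g_{i+1}-g_i=a_0$, and $W_0W_{-1}$ if $g_{i+1}-g_i=a_0+1$. In both cases the corresponding matrix sends $\mathbf e_{g_i}$ to $\omega^{g_i}\mathbf e_{g_{i+1}}$.

Let $W$ be this itinerary up to its $n$-th letter $W_0$. With $\mathbf 1$ the all-ones column and $\|\cdot\|$ the operator norm,
$$\Big|\sum_{h<n}\omega^{G_h}\Big|=|\mathbf e_{g_0}\Sigma(W)\mathbf 1|\le\sqrt p\,\|\Sigma(W)\|. \tag{6}$$

**Step 3: cancellation.** Fix $k$, and put $A=\rho(W_k)$ and $B=\rho(W_{k-1})$. We have $AB=\omega^{\pm1}BA$, because this holds for $k=0$ and is preserved by $(A,B)\mapsto(BA^a,A)$. Both matrices are scalar multiples of monomials in $U,V$, so $A^p$ and $B^p$ are scalars.

Conjugating by $A$ and by $B$ shows that $\operatorname{tr}(A^iB^j)=0$ unless $p$ divides both $i$ and $j$. Thus the matrices $A^iB^j$ with $0\le i,j<p$ are orthogonal in the Hilbert–Schmidt inner product. Each has squared Hilbert–Schmidt norm $p$.

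Say that a product of $i$ factors $A$ and $j$ factors $B$, in any order, has *type* $(i,j)\bmod p$. Products of the same type differ by a scalar of modulus one. Suppose that $N$ such products contain each type at most $\sqrt2N/p^2$ times. Their sum has squared Hilbert–Schmidt norm at most $p\cdot N\cdot\sqrt2N/p^2$. Since $\sqrt2\le\sqrt p$,
$$\|\text{sum of the products}\|\le p^{-1/4}N. \tag{7}$$

**Step 4: counting types.** Let $\vartheta=|\eta_k/\eta_{k-1}|$, with convergents $P_r/Q_r$ and $(P_0,Q_0)=(0,1)$. The word $W_{k+r}$ consists of $Q_r$ copies of $W_k$ and $P_r$ copies of $W_{k-1}$. Put $b=\lceil\log_2(16p)\rceil$, and let $r\ge4b+1$. We claim that (7) applies to the prefixes preceding the copies of $W_k$, and separately to those preceding the copies of $W_{k-1}$.

Consider the $N=Q_r$ copies of $W_k$. Suppose one is preceded by $i$ copies of $W_k$ and $j$ copies of $W_{k-1}$. The level-$k$ orbit is then in $\langle\eta_{k-1},0\rangle$, having moved by $i\eta_k+j\eta_{k-1}$. So $i\vartheta-j$ lies in a fixed interval of length 1.

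Fix a type $(i_0,j_0)$ with $0\le i_0<p$. For a prefix of this type, $i=i_0+pt$ with $0\le t<\lceil N/p\rceil$, and $t\vartheta\bmod1$ lies in a fixed arc of length $1/p$. Different copies give different values of $t$.

Let $Q=Q_{2b+1}$. Then $Q\ge16p$ and $N\ge16pQ$. Since $|\vartheta-P_{2b+1}/Q|<Q^{-2}$, any $Q$ consecutive points $t\vartheta\bmod1$ lie within $1/Q$ of distinct points of a translated grid of spacing $1/Q$. At most $Q/p+3$ of them lie in the arc. The type therefore occurs at most
$$\Big(\frac N{pQ}+1\Big)\Big(\frac Qp+3\Big)\le\frac{17}{16}\cdot\frac{19}{16}\cdot\frac N{p^2}<\frac{\sqrt2N}{p^2}$$
times.

For the copies of $W_{k-1}$, exchange $i$ and $j$ and replace $\vartheta$ by $1/\vartheta$, whose convergents are $Q_r/P_r$ for $r\ge1$. The same count applies with $N=P_r$ and $Q=P_{2b+1}$, because $P_1=1$ and $P_{r+2}\ge2P_r$. This proves the claim.

**Step 5: iteration.** Let $\sigma_k\le1$ be the least number such that $\|\Sigma(W_k)\|\le\sigma_kq_k$ and $\|\Sigma(W_{k-1})\|\le\sigma_kq_{k-1}$. By (5) and Step 4, for $r\ge4b+1$,
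$$\|\Sigma(W_{k+r})\|\le p^{-1/4}\sigma_k(Q_rq_k+P_rq_{k-1})=p^{-1/4}\sigma_kq_{k+r}.$$
Hence $\sigma_{k+R}\le p^{-1/4}\sigma_k$, where $R=4b+2\le26\log_2p$. It follows that
$$\sigma_k\le p^{-\lfloor k/R\rfloor/4}\le p^{1/4}2^{-k/104}.$$

Finally, split the word $W$ in (6) into complete copies of $W_k$ and $W_{k-1}$ and at most two incomplete pieces. The incomplete pieces contribute at most $2q_k$ terms to the scalar sum. By (5) and the bound in (6), the complete copies contribute at most $\sqrt p\,\sigma_kn$. ∎

*Proof of Theorem 4.4.* Let $J$ be a run, and let $\omega$ be a primitive $p$-th root of unity with $p\ge2$. Discard the indices below $2q_m^2$, cut the rest into blocks of length $q_m$, and discard the remainder. At most $3q_m^2$ indices are lost.

Apply Lemmas A.2 and A.3 to each block with $k=\lfloor m/2\rfloor$. Since $q_k/q_m\le2\cdot2^{-m/4}$,
$$\Big|\sum_{j\in J}\omega^{u_j}\Big|\le3q_m^2+\big(4\cdot2^{-m/4}+p^{3/4}2^{-(m-1)/208}\big)|J|\le3q_m^2+3p\,2^{-m/208}|J|. \tag{8}$$
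Every $p$-th root of unity other than 1 is primitive of some order between $2$ and $p$, so it also satisfies the final bound in (8). Fourier inversion on $\mathbb Z/p\mathbb Z$ completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Lemma A.4 (All frequencies).** If $\beta$ is irrational and $\theta\notin\mathbb Z$, then $|J|^{-1}\sum_{j\in J}e(\theta u_j)\to0$ uniformly over runs as $|J|\to\infty$.

*Proof.* For rational $\theta$, let $|J|\to\infty$ and then $m\to\infty$ in (8).

Let $\theta$ be irrational. On $\mathbb T^2=(\mathbb R/\mathbb Z)^2$, define
$$z_j=(x_j,\theta x_j),\qquad v=(\beta,\theta\beta),\qquad\Phi(\xi,\phi)=e(\phi+\theta\{-\xi\}).$$
Then $e(\theta u_{j+1})=\Phi(z_j)e(\theta u_j)$, and $z_{j+1}-z_j-v\to0$ by Lemma A.1.

Take any sequence of runs with lengths tending to infinity. Pass to a subsequence along which
$$\frac1{|J|}\sum_{j\in J}\delta_{z_j}\to\mathfrak m,\qquad\frac1{|J|}\sum_{j\in J}e(\theta u_j)\delta_{z_j}\to\Psi\,\mathfrak m$$
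weakly. The second limit has a density $\Psi$ with $|\Psi|\le1$, because the first measures dominate the second in absolute value. It suffices to prove that $\Psi=0$ almost everywhere.

The measure $\mathfrak m$ is invariant under translation by $v$, and hence under the closed subgroup $Z$ generated by $v$. Its first marginal is Lebesgue measure, so the discontinuity set $\{\xi=0\}$ of $\Phi$ is null. Shifting $j$ by one and passing to the limit gives, for continuous $\chi$,
$$\int\chi\Psi\,d\mathfrak m=\int\chi(z+v)\Phi(z)\Psi(z)\,d\mathfrak m(z).$$
Thus $\Psi(z+v)=\Phi(z)\Psi(z)$ almost everywhere. Iterating,
$$\Psi(z+hv)=\Phi_h(z)\Psi(z),\qquad\Phi_h(z)=\prod_{i=0}^{h-1}\Phi(z+iv).$$
Choose $h\to\infty$ with $hv\to0$. By invariance and approximation by continuous functions, $\Psi(\cdot+hv)\to\Psi$ in $L^1(\mathfrak m)$. Therefore $\Phi_h\to1$ in measure on $\{\Psi\ne0\}$.

The group $Z$ projects onto the first circle, and so does its identity component, which is a subtorus of finite index in $Z$. Hence $Z$ contains a line $\{(t,rt):t\in\mathbb R\}$ with $r$ rational. In particular $r\neq\theta$.

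For fixed $z$, the phase of $\Phi_h(z+(t,rt))$ on $0\le t<1$, measured modulo 1, is linear with slope $h(r-\theta)$ on each of at most $h+1$ intervals. For $\varepsilon<1/2$, the set of $t$ where it is within $\varepsilon$ of an integer has length at most
$$2\varepsilon+\frac{4\varepsilon(h+1)}{h|r-\theta|}\le\Big(2+\frac8{|r-\theta|}\Big)\varepsilon .$$
By invariance and Fubini's theorem, the same bound holds for the $\mathfrak m$-measure of the corresponding set of $z$, uniformly in $h$. It therefore bounds $\mathfrak m(\Psi\ne0)$. Letting $\varepsilon\to0$ finishes the proof. ∎

*Proof of Theorem 4.1.* Suppose that $\beta$ is irrational. Statement 2 follows from Theorem 4.4. For statement 3, let $\varsigma$ be the spectral measure of $Y_t-\mathbb EY_1$. By ergodicity it has no atom at $0$. The mean square error on a run $J$ equals
$$\int\Big|\frac1{|J|}\sum_{j\in J}e(\theta u_j)\Big|^2d\varsigma(\theta).$$
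Move the supremum over $J$ inside the integral, then apply Lemma A.4 and dominated convergence.

Suppose that $\beta$ is rational. Theorem 4.2 gives a $p$ and arbitrarily long runs occupying at most $p/4$ classes, so statement 2 fails. Let $Y_t=\mathbf 1\{t\equiv\xi\bmod p\}$, with $\xi$ uniform modulo $p$. This process is stationary and ergodic with mean $1/p$. Its average on each such run is $0$ with probability at least $3/4$, so statement 3 fails. ∎

### A.4 Proof of Theorem 4.5

For a power series, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. We use Hardy's inequality (Duren, 1970, Chapter 3), applied to a derivative: if $B$ is analytic near the closed unit disk, then
$$\|B\|_1\le|B(0)|+\frac12\int_0^{2\pi}|B'(e^{i\phi})|\,d\phi. \tag{9}$$

Let $F_s(z)=\mathbb E_sz^H$. It is analytic near the closed disk because $H$ has geometric tails. The Markov property gives $\mathbb E_s\sum_{t=0}^{H-1}(H-t)\le D\,\mathbb E_sH$, so
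$$\mathbb E_sH^2\le2D^2 .$$

**Lemma A.5 (Uniform renewal estimate).** There is a positive integer $p\le2D$ such that
$$B(z)=\frac{1-z^p}{1-F_o(z)}\quad\text{satisfies}\quad\|B\|_1\lesssim D^{11}.$$

*Proof.* All probabilities refer to the chain started at $o$. By Markov's inequality,
$$\mathbb P(H\le2D)\ge\tfrac12>\sum_{p\ge1}\frac1{4p^2}.$$
So some $p\le2D$ has $\mathbb P(H=p)\ge1/(4p^2)$.

Fix a $p$-th root of unity $\zeta$. For $|\phi|\le\pi/p$, put $z=\zeta e^{i\phi}$, $g(\phi)=1-F_o(z)$ and $\kappa=|g(0)|$. Then
$$|g|\ge\operatorname{Re}g=\tfrac12\mathbb E|1-z^H|^2\ge\frac{|1-e^{ip\phi}|^2}{8p^2}\ge\frac{\phi^2}{2\pi^2}. \tag{10}$$

We improve this to a bound linear in $|\phi|$. If $\zeta^H\ne1$, then $4/p\le|1-\zeta^H|\le|1-z^H|+|\phi|H$. Squaring, taking expectations and using (10) gives
$$\mathbb P(\zeta^H\ne1)\lesssim p^2(|g|+D^2\phi^2)\lesssim D^4|g| .$$
We also have
$$|\mathbb Ee^{i\phi H}-1-i\phi\,\mathbb EH|\le D^2\phi^2,\qquad|\mathbb Ez^H-\mathbb Ee^{i\phi H}|\le2\,\mathbb P(\zeta^H\ne1).$$
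Together these give $|\phi|\,\mathbb EH\lesssim D^4|g|$. Since $\kappa\le|g|+|\phi|\,\mathbb EH$ and $\mathbb EH\ge1$,
$$\kappa+|\phi|\lesssim D^4|g(\phi)|. \tag{11}$$

Write $f(\phi)=1-e^{ip\phi}$, so that $B(z)=f/g$. By (11), $B$ has no pole on the unit circle. It has none inside, where $|F_o|<1$. So (9) applies.

Let $N=f'g-fg'$. Then $|N(0)|=p\kappa$, and
$$|N'|=|f''g-fg''|\le p^2(\kappa+D|\phi|)+2pD^2|\phi| .$$
Integrating, with $p|\phi|\le\pi$ and $p\le2D$, gives $|N|\lesssim p\kappa+D^3\phi^2$. By (11),
$$\int_{-\pi/p}^{\pi/p}\Big|\Big(\frac fg\Big)'\Big|\,d\phi\lesssim D^8\int_{-\pi/p}^{\pi/p}\frac{p\kappa+D^3\phi^2}{(\kappa+|\phi|)^2}\,d\phi\lesssim D^8\Big(p+\frac{D^3}p\Big).$$
Sum over the $p$ choices of $\zeta$ and apply (9), with $B(0)=1$. ∎

*Proof of Theorem 4.5.* Let $r(s)\in[-1,1]$ be the mean reward in state $s$ minus $\bar\mu$. Define
$$h_s(t)=\mathbb E_sr(X_t),\qquad A_s(z)=\mathbb E_s\sum_{t=0}^{H-1}r(X_t)z^t .$$
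Then $\|A_s\|_1\le D$. The cycle formula for the stationary law gives $A_o(1)=0$. Replacing $z^t$ by $z^t-1$ in $A_o$ therefore gives
$$\Big\|\frac{A_o(z)}{1-z}\Big\|_1\le\mathbb E_o\sum_{t=0}^{H-1}t\le D^2 .$$

Decomposing the path at its visits to $o$, we obtain for $|z|<1$
$$\sum_{t\ge0}h_s(t)z^t=A_s+\frac{F_sA_o}{1-F_o}=A_s+C_s\,\frac{1-z}{1-z^p},\qquad C_s=F_s\,\frac{A_o}{1-z}\,B .$$
By Lemma A.5, $\|C_s\|_1\lesssim D^{13}$.

Let $\psi(t)$ be the coefficient of $z^t$ in $(1-z)/(1-z^p)$, with $\psi(t)=0$ for $t<0$. If $p=1$, then $\psi$ is the indicator of $0$. If $p\ge2$, then for $t\ge0$,
$$\psi(t)=\mathbf 1\{t\equiv0\bmod p\}-\mathbf 1\{t\equiv1\bmod p\}.$$
Let $J'$ be a run of length $\ell$, and let $a$ be an integer. The indices $j\in J'$ with $t_j\ge a$ form a run, so
$$\Big|\sum_{j\in J'}\psi(t_j-a)\Big|\le1+2\Delta_p(\ell).$$
Consequently, for an absolute $C_0$, every state $s$ and every $t_0\le\min_{j\in J'}t_j$,
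$$\Big|\sum_{j\in J'}h_s(t_j-t_0)\Big|\le D+\|C_s\|_1\big(1+2\Delta_p(\ell)\big)\le C_0D^{13}\big(1+\Delta_p(\ell)\big).$$

Split $J$ into $w/\ell$ consecutive blocks of length $\ell$. Each block average lies in $[0,1]$. By the Markov property, the last display and (2), its conditional mean given the earlier blocks is within $\varepsilon/2$ of $\bar\mu$. The Azuma–Hoeffding inequality bounds the probability of a further deviation of $\varepsilon/2$ by $2\exp(-2(w/\ell)(\varepsilon/2)^2)$. ∎

### A.5 Proof of Corollary 4.6

**The good event.** By Theorem 4.4 and (3),
$$C_0D^{13}\Big(1+\max_{p\le2D}\Delta_p(\ell)\Big)\le C_0D^{13}\big(4q_m^2+6D\,2^{-m/208}\ell\big)\le\delta\ell/8 .$$
So (2) holds with $\varepsilon=\delta/4$. It also holds for consecutive times, for which $\Delta_p\le1$.

Generate all states and rewards in advance. Consider each arm, each possible reset time, and each set of $w$ successive probe times of that arm lying within one segment. These are at most $KT^2$ deterministic sets. By Theorem 4.5, each has average reward at distance at least $\delta/4$ from the arm mean with probability at most $1/(2KT^3)$. For part (b), include also each arm and each set of $n$ consecutive rounds within one segment, which adds at most $KT$ sets.

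With probability at least $1-1/T$, all these errors are less than $\delta/4$. We work on this event.

**Part (a).** The recursion gives
$$\sqrt{u_j}+c\le\sqrt{u_{j+1}}\le\sqrt{u_j}+\lambda. \tag{12}$$
Condition (4) implies $s_i\ge8w^2\lambda^2$ for every $i$. Set $\tau_0=0$, and assume inductively that $\nu_{i-1}\le\tau_{i-1}\le\nu_{i-1}+s_i/2$.

Up to time $\nu_i$, both averages in each test are within $\delta/4$ of the same mean, so there is no alarm. If $i=M$, the induction is complete.

Otherwise put $d=\nu_i-\tau_{i-1}$. Then $d\ge4w^2\lambda^2\ge u_{w+1}$, so every arm has at least $w$ probes in $(\tau_{i-1},\nu_i]$. Let $j$ be the last index with $u_j\le d$. Measured from $\tau_{i-1}$, sessions $j+1,\dots,j+w$ start after time $d$ and end before
$$u_{j+w+1}\le(\sqrt d+2w\lambda)^2\le d+6w\lambda\sqrt{s_i}.$$
By (4), they lie in the first half of segment $i+1$.

Take an arm whose mean moves by at least $\delta$. If no alarm has occurred before its $w$-th probe after $\nu_i$, the test at that probe compares a window in segment $i$ with one in segment $i+1$. Their averages differ by more than $\delta/2$, so an alarm is raised. Thus
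$$\nu_i<\tau_i\le\nu_i+6w\lambda\sqrt{s_i}\le\nu_i+s_{i+1}/2,$$
which closes the induction.

By (12), the first $t$ rounds after a reset contain at most $K(1+\sqrt t/c)=K+2\alpha\sqrt t$ probes. There are $M$ periods between resets, of total length $T$. By Cauchy–Schwarz, there are at most $KM+2\alpha\sqrt{MT}$ probes, and the total delay is at most $6w\lambda\sqrt{MT}$.

**Part (b).** Consider an exploration phase of $\mathcal B_n$, for the learner or the oracle, that lies within one segment with best mean $\bar\mu^*$. Probes take at most $\delta n/2$ of its rounds. The solver collects more than $n(\bar\mu^*-\delta/4)-\delta n/2$ from the best arm. It collects less than $n(\bar\mu^*-\delta+\delta/4)$ from any other arm. These two bounds are equal, so it commits to the best arm.

The learner and the oracle therefore pull the same arm and receive the same reward, except during probes, detection delays, and the first $Kn$ rounds after each of their resets. There are at most $\Gamma+2MKn$ such rounds. The complement of the good event contributes at most $1$ to the expected excess regret. ∎
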